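\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}

\title{Learning Markov Processes from Sparse Irregular Time Series\\
at Almost the Full-Path Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the law of a continuous-time Markov process can be learned when each path is seen at only a few irregular times. We assume that the truncated increments have mean square at most linear in time, as for jump-diffusions with bounded coefficients. Errors are measured in the Wasserstein-1 distance for the truncated $L^1$ metric on paths. Suppose that $N$ paths are recorded at Poisson times with rate of order $n\ge1$. In the worst case over classes of $M$ models, the minimax error has order $\sqrt\eps\,(1+n^{-1}\sqrt{\log(6/\eps)})$, where $\eps=\log M/N\le1$. Full paths give $\sqrt\eps$, whereas a regular grid cannot go below order $n^{-1/2}$. The rate persists if the recording intensity is an unknown function of the current state, lying within fixed positive bounds and included in the model class. The key ingredient bounds the distance between two Markov path laws by their one- and two-time marginals, even if these carry different selection weights. We also give a coarse-to-fine sampler that turns learned transition kernels with mean squared Hellinger error $\eps$ into a path generator with error $O(\sqrt{\eps\log(6/\eps)})$. This order is optimal and requires no Lipschitz assumption.
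\end{abstract}

\section{Introduction}

Financial and medical time series are often recorded at a few irregular times, which change from one trajectory to the next. Simulation-free generative models such as trajectory flow matching \cite{zhang} handle these data by connecting consecutive observations with explicit bridges. Pfohl et al.\ \cite{source} use generator matching \cite{gm} to add jump bridges. Their stated goal is the law of the underlying continuous-time process, that is, its joint distribution on every grid.

The available guarantees concern one grid at a time. The stability theorem of \cite{source} needs Lipschitz kernels, and its constant grows exponentially with the number of time points. The bounds of \cite{zhao} for jump-diffusions refer to the observation grid. Between observations, the generated law depends on the chosen bridge. For locally Gaussian dynamics, Pfohl, Gro{\ss}mann and Jahn \cite{which} show that this law is wrong unless the bridge noise equals the volatility. They learn the noise from triples of observations. This is exact for Brownian motion with drift, and recovers the volatility of more general diffusions in a weak sense as the observations become dense. It leaves open how well a general path law can be learned if the observations stay sparse.

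Random observation times have a long history in statistics. There is a parametric theory \cite{asm,dg}, in which Duffie and Glynn \cite{dg} already allow state-dependent sampling intensities. Nonparametric rates are known for scalar diffusions \cite{ct}, L\'evy processes \cite{kappus} and Gauss--Markov processes with dropout \cite{aho}. For mean functions, Cai and Yuan \cite{cy} showed that independent random grids can be far better than a common grid. These results concern coefficients or moments. A further difficulty is that the times may depend on the unobserved state: patients are examined when they feel ill. The usual weighting methods \cite{lin,vds} assume that the intensity depends only on recorded quantities, and \cite{diaz} relaxes this through shadow variables.

In this paper, we show that for Markov processes sparse irregular sampling costs almost nothing. We assume one bound on the mean square of the truncated increments, and no smoothness, ellipticity, mixing or time homogeneity. Errors are measured in the Wasserstein-1 distance $W$ for the truncated $L^1$ metric on paths.

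\textbf{Contributions.} Under these assumptions we prove the following.
\begin{itemize}
\item Theorem~\ref{thm:pairs} bounds $W$ by a weighted integral of the Hellinger distances between one- and two-time marginals. The marginals of the two processes may carry different state-dependent weights, bounded above and below.
\item Theorems~\ref{thm:records} and~\ref{thm:minimax} give the worst-case minimax rate over classes of $M$ models, including its logarithmic factor. With $\eps=\log M/N$, an order of $\sqrt{\log(6/\eps)}$ Poisson observations per path is necessary and sufficient to match the rate for full paths. A regular grid needs at least order $1/\eps$. Unknown state-dependent intensities, bounded above and below and included in the class, change only the constant. Without the Markov property, no polynomial rate holds at a fixed sampling rate.
\item Theorem~\ref{thm:sampler} builds a path generator from learned marginals and transition kernels, which need not be consistent with any process. Its error has the optimal order $\sqrt{\eps\log(6/\eps)}$ in the mean squared Hellinger training error $\eps$. With the same training error, equidistant autoregressive rollout with piecewise constant interpolation can have error of order at least $\eps^{1/6}$ for every mesh.
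\end{itemize}

The dyadic refinement in our proofs goes back to L\'evy's construction of Brownian motion and to multiscale couplings \cite{kmt,dss}. Generation out of temporal order is used, for example, in \cite{naomi,guo}. To our knowledge, the two-time inequality, its tolerance of selection weights and the resulting rates are new. The paper is theoretical, and the proofs are collected in Appendices~\ref{app:tools}--\ref{app:sampler}.

\section{Problem Setting}\label{sec:setting}

Fix $\kappa,\Gamma\ge1$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\kappa$ and $\Gamma$. For $x\in\R^d$ set $\tn{x}:=\min\{\|x\|,1\}$.

A \emph{model} is a pair $(P,\lambda)$. Here $\lambda:[0,1]\times\R^d\to[1,\Gamma]$ is Borel, and $P$ is the law of a c\`adl\`ag Markov process $(X_t)_{t\in[0,1]}$ in $\R^d$ with
\begin{equation}\label{eq:reg}
\E\tn{X_t-X_s}^2\le\kappa\,(t-s),\qquad 0\le s<t\le1 .
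\end{equation}
Only the simple Markov property is required. Every Markov jump-diffusion with bounded drift, diffusion coefficient and jump intensity satisfies \eqref{eq:reg} for some $\kappa$. The dimension enters our bounds only through $\kappa$.

Let $n\ge1$ be an integer. Given $X\sim P$, the observation times form a Poisson process on $[0,1]$ with intensity $n\lambda(t,X_t)$. The \emph{record} is the possibly empty set $\{(t_j,X_{t_j})\}_j$, and $O_n$ denotes its law. A dataset consists of $N$ independent records, including the empty ones. For $\lambda\equiv1$ the times are independent of the path. Primed symbols always refer to a second model $(P',\lambda')$.

We compare paths and their laws by
\[
\mathsf d(x,y):=\int_0^1\tn{x_t-y_t}\dd t,\qquad
W(P,P'):=\inf\E\,\mathsf d(X,X')=\sup_F\,(PF-P'F).
\]
The infimum runs over couplings and the supremum over $1$-Lipschitz functionals, with $PF:=\int F\dd P$. One coupling serves all grids. Thus, for any number $k$ of independent uniform times, $W$ bounds the expected Wasserstein distance of the $k$-dimensional marginals with cost $k^{-1}\sum_i\tn{x_i-y_i}$.

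For finite measures let $H^2(\mu,\mu'):=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$. Our rates are expressed through
\[
\Phi_n(\eps):=\sqrt\eps+\frac1n\sqrt{\eps\log(6/\eps)},\qquad \eps\in[0,2],\quad\Phi_n(0):=0 .
\]
This function is increasing and concave.

\section{Path Laws from Pairs of Observations}\label{sec:pairs}

Write $P_t$, $P_{s,t}$ and $P_{s,t,u}$ for the marginals of $P$. Single observations and pairs of observations occur in a record with intensities $n\,m_t\dd t$ and $n^2m_{s,t}\dd s\dd t$, where
\[
m_t(\mathrm dx):=\lambda(t,x)P_t(\mathrm dx),\qquad
m_{s,t}(\mathrm dx,\mathrm dy):=\lambda(s,x)\lambda(t,y)P_{s,t}(\mathrm dx,\mathrm dy).
\]
For two models put $H_t:=H(m_t,m'_t)$ and $H_{s,t}:=H(m_{s,t},m'_{s,t})$.

\begin{theorem}[Two-time inequality]\label{thm:pairs}
Any two models satisfy
\begin{equation}\label{eq:pairs}
W(P,P')\lesssim\int_0^1H_t\dd t+\iint_{0<s<t<1}\frac{H_{s,t}}{\sqrt{t-s}}\dd s\dd t .
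\end{equation}
\end{theorem}

The proof builds paths by inserting midpoints. An error made in an interval of length $h$ stays inside that interval, where the path moves by about $\sqrt h$. This explains the weight in \eqref{eq:pairs}. The main difficulty is that $\lambda/\lambda'$ need not be close to one, so the midpoint laws of $P$ and $P'$ need not be close in total variation. We show instead that the conditional mean of $\lambda/\lambda'$, given the path outside a small interval, is close to one. This suffices to control Lipschitz functionals.

\begin{remark}[Two observations per path]
Suppose that each path is seen at exactly two independent uniform times, and let $D$ be the Hellinger distance between the resulting laws under $P$ and $P'$. With $\lambda=\lambda'\equiv1$ we have $\int H_t^2\le D^2=2\iint H_{s,t}^2$. Split \eqref{eq:pairs} at $t-s=D^2/6$. Using $H_{s,t}\le\sqrt2$ below this gap and Cauchy--Schwarz above it gives $W(P,P')\lesssim\Phi_1(D^2)$.
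\end{remark}

For longer records, the Markov property lets the evidence from different parts of a path add up.

\begin{theorem}[Stability of the path law]\label{thm:records}
For any two models and every $n\ge1$,
\[
W(P,P')\lesssim\Phi_n\big(H^2(O_n,O_n')\big).
\]
\end{theorem}

In particular, $O_1$ determines $P$ although $\lambda$ is unknown.

\section{Learning from Irregular Time Series}\label{sec:minimax}

We now estimate $P$ from a dataset, given a class of candidate models. The class is arbitrary and may, for instance, be a net in a family of neural generators and intensities.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $n,N\ge1$ and $M\ge2$, with $\eps:=\log M/N\le1$.
\begin{enumerate}
\item[(i)] For every class $\mathcal M$ of at most $M$ models there is an estimator $\hat P$, based on $N$ records, such that every model $(P,\lambda)$ satisfies
\[
\E\,W(P,\hat P)\lesssim\Phi_n(\eps)+\min_{(P',\lambda')\in\mathcal M}\Phi_n\big(H^2(O_n,O'_n)\big).
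\]
\item[(ii)] There are a dimension $d$ and a class of at most $M$ models, with $\lambda\equiv1$ and continuous paths, on which every estimator has maximal risk $\gtrsim\Phi_n(\eps)$. This remains true if $X_0$ and $X_1$ are added to each record.
\item[(iii)] If $N$ full paths are observed, the worst-case minimax risk over all dimensions and classes of at most $M$ models has order $\sqrt\eps$.
\end{enumerate}
\end{theorem}

Hence a bounded expected number of observations per path loses only the factor $\sqrt{\log(6/\eps)}$ against full paths. Both irregularity and the Markov property are needed.

\begin{proposition}\label{prop:necessary}
Let $d=1$.
\begin{enumerate}
\item[(i)] If all paths are observed on $\{0,1/n,\dots,1\}$, there are two Markov laws satisfying \eqref{eq:reg} on which every estimator has maximal risk $\gtrsim n^{-1/2}$, for every $N$.
\item[(ii)] Let $\lambda\equiv1$, and fix $n\ge1$ and $a>0$. For every $N$ there are two laws satisfying \eqref{eq:reg}, not required to be Markov, on which every estimator has maximal risk at least $c(n,a)N^{-a}$, where $c(n,a)>0$.
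\end{enumerate}
\end{proposition}

\section{Coarse-to-Fine Generation}\label{sec:sampler}

A network trained as in \cite{source}, with the last observation as its memory, provides a kernel $\hat K_{s,t}$ for each $s<t$. These kernels generally violate the Chapman--Kolmogorov equation, so Theorem~\ref{thm:pairs} does not apply to them. Nevertheless, they can be assembled into an equally accurate path generator.

Let $P$ be a Markov law satisfying \eqref{eq:reg}, with transition kernels $p_{s,t}$. Suppose that we are given probability measures $\hat\mu_t$ and Markov kernels $\hat K_{s,t}$, measurable in all arguments. Their errors are
\[
e_t:=H^2(P_t,\hat\mu_t),\qquad
e_{s,t}:=\E\,H^2\big(p_{s,t}(X_s,\cdot),\hat K_{s,t}(X_s,\cdot)\big).
\]
If the times are independent of the path, then $P_t$ and $p_{s,t}$ are the laws targeted by training on single observations and on pairs. Since $H^2\le\KL$, any loss that controls the Kullback--Leibler error controls these quantities. An example is the excess drift loss for unsmoothed diffusion bridges, whenever Girsanov's theorem applies.

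To treat the boundary, set $\hat\mu_t:=\delta_0$ for $t\notin[0,1]$, and $\hat K_{s,t}(x,\cdot):=\hat\mu_t$ if $s$ or $t$ lies outside $[0,1]$. For $s<u$ with midpoint $t$, two steps of the network produce a synthetic triple with law
\[
J_{s,u}:=\hat\mu_s\otimes\hat K_{s,t}\otimes\hat K_{t,u}.
\]
Let $J^{\rm out}_{s,u}$ be the law of its outer entries. Let $\hat b_{s,u}(x,z;\cdot)$ be a measurable Markov kernel that generates the middle entry from the outer ones, and put
\[
\tilde e_{s,u}:=H^2\big(J_{s,u},\,J^{\rm out}_{s,u}\otimes\hat b_{s,u}\big).
\]
The exact conditional law gives $\tilde e=0$. An approximation can be trained on synthetic triples, which uses network samples but no further data. The total error is
\[
\mathcal E:=\int_0^1e_t\dd t+\iint_{0<s<t<1}e_{s,t}\dd s\dd t+\iint_{-1<s<u<4}\tilde e_{s,u}\dd s\dd u .
\]

The sampler uses a random dyadic grid. Draw independent $U\sim\mathcal U(-1,0)$ and $V\sim\mathcal U(2,4)$. The \emph{windows of level $k$} are the $2^k$ equal subintervals of $[U,U+V]\supset[0,1]$. Let $I_k(v)$ be the one containing $v$, taking the right one in case of a tie. The \emph{anchor} of an interval $I=[s,u]$ is $a(I):=s$ if $s\in[0,1]$, and $a(I):=u$ otherwise.

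\begin{algorithm}[ht]
\caption{Coarse-to-fine sampling}\label{alg}
\begin{algorithmic}[1]
\Require midpoint kernels $\hat b$ and $\eps\in(0,1]$
\State Set $L=\lceil\log_2(6/\eps)\rceil$ and $\tau_k=2^{-k}\sqrt{L/\eps}$
\State Draw $U,V$ and set $Y_U=Y_{U+V}=0$
\For{$k=0$ \textbf{to} $L-1$}
\State For each window $[s,u]$ of level $k$, independently draw $Y_{(s+u)/2}\sim\hat b_{s,u}(Y_s,Y_u;\cdot)$
\EndFor
\State Set $\hat\Delta_k(v)=Y_{a(I_{k+1}(v))}-Y_{a(I_k(v))}$
\State \Return $\hat X_v=\sum_{k<L}\hat\Delta_k(v)\,\mathbf 1\{\tn{\hat\Delta_k(v)}\le\tau_k\}$ for $v\in[0,1]$
\end{algorithmic}
\end{algorithm}

The algorithm makes $O(1/\eps)$ draws in $L$ parallel rounds. The thresholds $\tau_k$ limit the damage when the network is evaluated far from its training distribution.

\begin{theorem}[From training error to path error]\label{thm:sampler}
Let $P$ be a Markov law satisfying \eqref{eq:reg}, and let $\mathcal E\le\eps$ with $\eps\in(0,1]$. Then the law $\hat P$ generated by Algorithm~\ref{alg} satisfies
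\[
W(P,\hat P)\lesssim\sqrt{\eps\log(6/\eps)} .
\]
No procedure based only on $(\hat\mu,\hat K,\hat b)$ and $\eps$ achieves a smaller order uniformly over all such $P$ in all dimensions.
\end{theorem}

\begin{remark}[Comparison with autoregressive rollout]
Let $P$ be the law of standard Brownian motion and $\eps\le1/8$. Take $\hat\mu_t=P_t$, the exact conditionals $\hat b$, and
\[
\hat K_{s,t}(x,\cdot)=\mathcal N\big(x+\eps^{1/6}(t-s)\mathbf 1\{t-s\le\eps^{1/3}\},\;t-s\big).
\]
Then $H^2\le\KL$ gives $\mathcal E\le\eps/4$. Roll out $\hat K$ on an equidistant grid with mesh $h$ and interpolate by step functions. If $h\le\eps^{1/3}$, the grid values have drift $\eps^{1/6}$. Testing with $\int_0^1 f(x_t)\dd t$, where $f$ clips to $[-1/2,1/2]$, gives $W\gtrsim\eps^{1/6}$. If $h>\eps^{1/3}$, test with the distance to the step functions on the grid. Brownian scaling then gives $W\gtrsim\sqrt h\ge\eps^{1/6}$.
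\end{remark}

\section{Conclusions}

For Markov processes satisfying \eqref{eq:reg}, a few irregular observations per path determine the path law in $W$ at almost the worst-case rate available from full paths. Pairs of observations carry enough information for this, even under state-dependent sampling. When the transition kernels can be learned, coarse-to-fine generation converts their error into path error at the optimal order.

Several limitations remain. The distance $W$ does not control running maxima or quadratic variation. The estimator in Theorem~\ref{thm:minimax} is based on pairwise tests and is not computationally efficient. Theorem~\ref{thm:sampler} takes the training error as given and does not itself remove selection bias. Finally, our example for the logarithm has growing dimension and velocities, so this factor may be avoidable in smaller classes.

\appendix

\section{Auxiliary Results}\label{app:tools}

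Conditional laws and densities are chosen jointly measurable in their parameters, see \cite[Chapter 1]{kallenberg}. The Hellinger distance is a metric. It does not increase under measurable maps, or when both measures are multiplied by the same function with values in $[0,1]$. For kernels $k,k'$, where $k$ has mass at most $c$,
\begin{equation}\label{eq:kernel}
H(\mu\otimes k,\mu'\otimes k)\le\sqrt c\,H(\mu,\mu'),\qquad
H^2(\mu\otimes k,\mu\otimes k')=\int H^2(k,k')\dd\mu .
\end{equation}
Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|\mu f-\mu'f|\le H(\mu,\mu')\big(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\mu')}\big).
\end{equation}
For probability measures, $\TV\le H$ and $H^2\le\KL$.

\begin{lemma}\label{lem:intensity}
Let $\xi,\xi'$ be point processes with finite intensity measures $\nu,\nu'$. Suppose that $\E(\xi f)^2\le c\,\nu(f^2)$ and $\E(\xi' f)^2\le c\,\nu'(f^2)$ for all bounded measurable $f$. Then $H^2(\nu,\nu')\le2c\,H^2(\mathrm{Law}\,\xi,\mathrm{Law}\,\xi')$.
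\end{lemma}

\begin{proof}
Let $f=\mathrm d(\nu-\nu')/\mathrm d(\nu+\nu')$ and $T=(\nu+\nu')(f^2)\ge H^2(\nu,\nu')$. By \eqref{eq:cs},
\[
T=\E\,\xi f-\E\,\xi'f\le H(\mathrm{Law}\,\xi,\mathrm{Law}\,\xi')\sqrt{2cT}.\qedhere
\]
\end{proof}

The next estimate is of a known type, see \cite[Chapter V]{js} and \cite{fbm}. We include a proof.

\begin{lemma}\label{lem:chain}
Let $\mu,\mu'$ be laws of finite sequences, generated by Markov kernels $q_i,q'_i$ depending on the preceding entries. Let $h_i=H^2(q_i,q'_i)$, evaluated at these entries. Then $\E_\mu[1\wedge\sum_ih_i]\le15H^2(\mu,\mu')$.
\end{lemma}

\begin{proof}
Use densities with respect to $q_i+q_i'$, and write $H=H(\mu,\mu')$. Put $R=\prod_i\sqrt{q_i'/q_i}$ and $Z=\prod_i(1-h_i/2)$. Then $\E_\mu R=1-H^2/2$, and $R=0$ almost surely on $\{Z=0\}$. With $0/0:=0$, successive conditioning gives $\E_\mu[R/Z]\le1$. Hence
\[
\E_\mu[R(1-Z)]\le\E_\mu[R/Z-R]\le H^2/2 .
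\]
Also $\mu(R<1/2)\le4\E_\mu(1-R)^2\le4H^2$. Thus $\E_\mu(1-Z)\le5H^2$. Finally, $1-Z\ge1-e^{-\sum_ih_i/2}\ge\frac13(1\wedge\sum_ih_i)$.
\end{proof}

For $t\notin[0,1]$ set $X_t:=0$ and $\lambda(t,\cdot):=1$. The extended process is still Markov. In particular, given its values at the endpoints of an interval, its parts inside and outside the interval are independent. For every interval $I$,
\begin{equation}\label{eq:anchor}
\E\tn{X_v-X_{a(I)}}^2\le\kappa|I|,\qquad v\in I\cap[0,1].
\end{equation}
Indeed, either $a(I)\in[0,1]$ and \eqref{eq:reg} applies, or $|I|\ge1$.

Let $A_k:=\{(s,t)\in\R^2:2^{1-k}<t-s<2^{2-k}\}$ for $k\ge0$. These sets are disjoint. For $c\in\R$ and measurable $f,g\ge0$, a change of variables gives
\begin{equation}\label{eq:average}
\E\,g(U+cV)\le\int g,\qquad
\E\,f(U+cV,\,U+cV+2^{-k}V)\le2^k\iint_{A_k}f .
\end{equation}

\section{Proofs from Section~\ref{sec:pairs}}

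\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Put $r_t:=\lambda(t,X_t)/\lambda'(t,X_t)\in[1/\Gamma,\Gamma]$. Since $\lambda'\ge1$,
\begin{equation}\label{eq:tilt2}
H(P'_t,r_tP_t)\le H_t,\qquad H(P'_{s,t},r_sr_tP_{s,t})\le H_{s,t}.
\end{equation}
For $I=[s,u]$ with midpoint $t$, let $\bar H(I):=H_t+H_{s,t}+H_{t,u}+H_{s,u}$.

\emph{Step 1: Triples.} We claim that
\begin{equation}\label{eq:tilt3}
H(P'_{s,t,u},r_sr_tr_uP_{s,t,u})\lesssim\bar H(I),\qquad
\big\|\E_P[r_t\mid X_s,X_u]-1\big\|_{L^2(P)}\lesssim\bar H(I).
\end{equation}
Let $\mu=r_tP_t$ and $\mu'=P'_t$. Let $k'_-$ and $k'_+$ be the conditional laws of $X_s$ and $X_u$ given $X_t$ under $P'$. Let $k_-$ and $k_+$ be those under $P$, multiplied by $r_s$ and $r_u$. By the Markov property, the two measures in the first claim are $\mu'\otimes k'_-\otimes k'_+$ and $\mu\otimes k_-\otimes k_+$. Compare both with $\mu\otimes k_-\otimes k'_+$. By \eqref{eq:kernel} and \eqref{eq:tilt2}, their distance is at most
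\[
H_{s,t}+\sqrt\Gamma\,H(\mu\otimes k'_+,\mu\otimes k_+)\le H_{s,t}+\sqrt\Gamma\,(H_t+H_{t,u}).
\]
Now let $\varphi=\E_P[r_t\mid X_s,X_u]$. Integrating out the middle coordinate and using \eqref{eq:tilt2} for $(s,u)$ gives
\[
H(\varphi\,r_sr_uP_{s,u},\,r_sr_uP_{s,u})\lesssim\bar H(I).
\]
The second claim follows because $r_sr_u\ge\Gamma^{-2}$ and $\varphi\le\Gamma$.

\emph{Step 2: Intermediate laws.} Let $P_I$ be the law of the path on $I$ under $P$, and $Q_I$ its conditional law given the endpoint values. Let $p,p'$ be densities of $P_{s,u},P'_{s,u}$. Call a pair of endpoint values \emph{bad} if $p'>4\Gamma^2p$. On this set $r_sr_up<p'/4$, so
\begin{equation}\label{eq:bad}
P'_{s,u}(\text{bad})\le4H_{s,u}^2 .
\end{equation}
Define $\tilde Q_I$ as $Q'_I$ on bad pairs and as $Q_I$ otherwise. Consider the following two laws of paths on $I$:
\[
\alpha_I:=P'_{s,u}\otimes\tilde Q_I,\qquad
\beta_I:=P'_{s,t,u}\otimes\tilde Q_{[s,t]}\otimes\tilde Q_{[t,u]} .
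\]
By \eqref{eq:bad}, replacing each $\tilde Q$ by $Q$ changes them by $\lesssim\bar H(I)$ in Hellinger distance. Together with \eqref{eq:tilt2}, \eqref{eq:tilt3} and the Markov property of $P$, this gives
\begin{equation}\label{eq:ab}
H(\alpha_I,r_sr_uP_I)+H(\beta_I,r_sr_tr_uP_I)\lesssim\bar H(I).
\end{equation}

Let $\osc_I:=\int_{I\cap[0,1]}\tn{X_v-X_{a(I)}}\dd v$. Then
\begin{equation}\label{eq:osc}
\|\osc_I\|_{L^2}\lesssim|I|^{3/2}\quad\text{under each of }P,\ P',\ \alpha_I,\ \beta_I .
\end{equation}
For $P$ and $P'$ this follows from \eqref{eq:anchor} and Minkowski's inequality. For $\alpha_I$ use $\alpha_I\le4\Gamma^2P_I+P'_I$. Under $\beta_I$, each half $I'$ of $I$ has law $\alpha_{I'}$, and the values at the anchors have their $P'$-law. If $I'$ meets $[0,1]$, then \eqref{eq:anchor} bounds the $L^2$ norm of $\tn{X_{a(I')}-X_{a(I)}}$ by $2\sqrt{\kappa|I|}$. The triangle inequality finishes the proof of \eqref{eq:osc}.

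Fix $U,V$ and insert the midpoints of the dyadic windows one at a time, level by level. At each stage, draw the values at the current points from $P'$, and fill the current windows independently with the kernels $\tilde Q$. The initial law is $P$, since the two initial values are deterministic. When all windows have level $k$, couple the resulting path with a $P'$-path having the same grid values. By \eqref{eq:osc}, their expected distance is $\lesssim2^{-k/2}$. Hence these laws converge to $P'$ in $W$.

\emph{Step 3: One insertion.} Fix a $1$-Lipschitz functional $F$, and suppose that $I=[s,u]$ is split at $t$. Before and after the insertion, the outside of $I$ is independent of the inside given $(X_s,X_u)$, and it has the same conditional law. Integrating out the outside, we see that the mean of $F$ changes by $\beta_IG-\alpha_IG$. Here $G$ depends on the two endpoint values and on the interior path, and is $1$-Lipschitz in the latter.

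Let $I^j$ be the interval with center $t$ and length $2^{-j}|I|$. Let $G_j$ be $G$ evaluated after replacing the path in the interior of $I^j$ by the constant $X_{a(I^j)}$. Then $|G-G_j|\le\osc_{I^j}\le|I^j|$. Since $G_0$ depends only on the endpoint values, it has the same mean under $\alpha_I$ and $\beta_I$. Subtracting it, we may assume $G_0=0$. Now \eqref{eq:cs}, \eqref{eq:ab} and \eqref{eq:osc} give
\[
|\beta_IG-\alpha_IG|\lesssim|I|^{3/2}\bar H(I)+\big|\E_P[G\,r_sr_u(r_t-1)]\big| .
\]
Expand $G=\sum_{j\ge1}(G_j-G_{j-1})$, which converges uniformly. The variable $(G_j-G_{j-1})r_sr_u$ depends only on the path outside the interior of $I^j$. In the $j$-th term we may therefore replace $r_t$ by its conditional mean given the values at the endpoints of $I^j$. Cauchy--Schwarz, \eqref{eq:tilt3} and \eqref{eq:osc} yield
\begin{equation}\label{eq:insert}
|\beta_IG-\alpha_IG|\lesssim\sum_{j\ge0}|I^j|^{3/2}\bar H(I^j).
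\end{equation}

\emph{Step 4: Summation.} For every $U,V$, the sum of the right side of \eqref{eq:insert} over all windows bounds $W(P,P')$ up to a constant. We average this bound over $U,V$. Put $\eta_l:=\int H_t\dd t+2^l\iint_{A_l}H_{s,t}$. If $I$ has level $k$, then \eqref{eq:average} gives $\E\,\bar H(I^j)\lesssim\eta_{k+j}+\eta_{k+j+1}$. Therefore
\begin{align*}
W(P,P')&\lesssim\sum_{k\ge0}2^k\sum_{l\ge k}2^{-3l/2}\eta_l
\lesssim\sum_{l\ge0}2^{-l/2}\eta_l\\
&\lesssim\int H_t\dd t+\iint_{0<t-s<4}\frac{H_{s,t}}{\sqrt{t-s}}\dd s\dd t .
\end{align*}
Outside $[0,1]$ we have $H_t=0$. If neither $s$ nor $t$ lies in $[0,1]$, then $H_{s,t}=0$. If exactly one does, then $H_{s,t}$ equals the corresponding one-time distance, and these pairs contribute $\lesssim\int_0^1H_t\dd t$. This proves \eqref{eq:pairs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:records}]
In this proof all times lie in $[0,1]$. Put $D:=H(O_n,O'_n)$ and $C_i:=((i-1)/n,i/n]$ for $1\le i\le n$.

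\emph{Step 1: Long gaps.} Fix $i\le j$. Let $\xi$ be the point process of pairs of observations at times $s<t$ with $s\in C_i$ and $t\in C_j$. Let $\nu$ be its intensity measure, and $K$ the number of observations in $C_i\cup C_j$. Given $X$, the variable $K$ is Poisson with mean at most $2\Gamma$. Cauchy--Schwarz and the Mecke formula \cite[Theorem 4.4]{lp}, applied conditionally on $X$, give
\[
\E(\xi f)^2\le\E\big[K^2\,\xi(f^2)\big]\le\E\big(2+\mathrm{Poisson}(2\Gamma)\big)^2\,\nu(f^2).
\]
The same argument applies to single observations. By Lemma~\ref{lem:intensity},
\begin{equation}\label{eq:cells}
n\int_{C_i}H_t^2\dd t\lesssim D^2,\qquad
n^2\iint_{C_i\times C_j,\ s<t}H_{s,t}^2\dd s\dd t\lesssim D^2 .
\end{equation}
If $D=0$, Theorem~\ref{thm:pairs} finishes the proof, so assume $D>0$. We obtain $\int H_t\lesssim D$. If $s\in C_i$, $t\in C_j$ and $t-s>1/n$, then $i<j$ and $t-s\ge(j-i)/(2n)$. Hence such gaps contribute to \eqref{eq:pairs} at most a constant times
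\[
\sum_{i<j}\frac D{n^2}\sqrt{\frac n{j-i}}\lesssim D .
\]

\emph{Step 2: Adding evidence along a path.} Let $P^{s,x}$ be the conditional law of $(X_v)_{v\ge s}$ given $X_s=x$, with marginals $p_{s,t}(x,\cdot)$. Let $O^{s,x}$ be the law of the record on $(s,s+1/n]\cap[0,1]$ generated by $P^{s,x}$ and $\lambda$. Define
\begin{align*}
\chi(s,x)&:=H^2(O^{s,x},O'^{\,s,x})\le2,\\
\omega(s,t,x)&:=H^2\big(\lambda(t,\cdot)p_{s,t}(x,\cdot),\,\lambda'(t,\cdot)p'_{s,t}(x,\cdot)\big)\le2\Gamma .
\end{align*}
Lemma~\ref{lem:intensity} gives
\begin{equation}\label{eq:omega}
n\int_s^{(s+1/n)\wedge1}\omega(s,t,x)\dd t\lesssim\chi(s,x).
\end{equation}
We claim that $\Xi:=n\int_0^1\chi(s,X_s)\dd s$ satisfies
\begin{equation}\label{eq:Xi}
\E_P[1\wedge\Xi]\lesssim D^2 .
\end{equation}

Go through the cells $C_i$ with even $i$ in increasing order. First reveal the first observation $Z_i=(T_i,X_{T_i})$ in $C_i$, or that there is none. If there is one, next reveal the record on $(T_i,T_i+1/n]$. This interval ends before $C_{i+2}$ begins. Given $X$, the time $T_i$ has the sub-probability density
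\[
n\lambda(s,X_s)\exp\Big(-n\int_{(i-1)/n}^s\lambda(v,X_v)\dd v\Big)\ge ne^{-\Gamma},\qquad s\in C_i,
\]
which depends only on the path up to time $s$. By the Markov property, the record revealed after $Z_i=(s,x)$ therefore has conditional law $O^{s,x}$, given everything revealed so far. The same holds in the second model.

The revealed sequence is a function of the record. Setting $\chi(Z_i):=0$ for empty cells, Lemma~\ref{lem:chain} gives
\[
\E\Big[1\wedge\sum_{i\text{ even}}\chi(Z_i)\Big]\le15D^2 .
\]
Given $X$, the $Z_i$ are independent. Since $1\wedge y\ge1-e^{-y}$ for $y\ge0$, and $e^{-y}\le1-y/3$ on $[0,2]$,
\[
\E\Big[1\wedge\sum_{i\text{ even}}\chi(Z_i)\,\Big|\,X\Big]
\ge1-\exp\Big(-\frac{ne^{-\Gamma}}3\sum_{i\text{ even}}\int_{C_i}\chi(s,X_s)\dd s\Big).
\]
Adding the corresponding bound for odd $i$ proves \eqref{eq:Xi}.

\emph{Step 3: Short gaps.} Put $g(s,t)^2:=\E_P[\omega(s,t,X_s)\mathbf 1\{\Xi\le1\}]\le2\Gamma$. By \eqref{eq:omega} and \eqref{eq:Xi},
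\[
\iint_{0<t-s\le1/n}g^2\lesssim\frac{D^2}{n^2},\qquad P(\Xi>1)\lesssim D^2 .
\]
By \eqref{eq:kernel},
\[
H_{s,t}\le\sqrt\Gamma\,H_s+\big(\Gamma\,\E_P\,\omega(s,t,X_s)\big)^{1/2}\lesssim H_s+D+g(s,t).
\]
The first two terms contribute $\lesssim D$ to \eqref{eq:pairs}. For the third, split at the gap $h:=D^2/(6n)$. Boundedness below $h$ and Cauchy--Schwarz above $h$ give
\[
\iint_{0<t-s\le1/n}\frac{g(s,t)}{\sqrt{t-s}}\dd s\dd t
\lesssim\sqrt h+\frac Dn\sqrt{\log\frac1{nh}}\lesssim\Phi_n(D^2).
\]
Theorem~\ref{thm:pairs} completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} We use the following consequence of Birg\'e's theory of T-estimators \cite{birge}. Given at most $M$ probability measures $\mu_j$ and $N$ independent samples from an arbitrary law $\mu$, there is an estimator $\hat\jmath$ with
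\[
\E\,H^2(\mu,\mu_{\hat\jmath})\le C\big(\min_jH^2(\mu,\mu_j)+\log M/N\big),
\]
where $M\ge2$ and $C$ is universal. Apply it to the laws of the records, and let $\hat P$ be the path law of the selected model. Theorem~\ref{thm:records}, Jensen's inequality and the concavity of $\Phi_n$ give (i). Applied to the path laws themselves, it gives the upper bound in (iii), because $W\le\TV\le H$.

\emph{Two laws.} Let $L=\lceil\log_2(6/\eps)\rceil$, $h_k=2^{-k}$ and $\gamma=1/10$. Set
\[
\delta_0:=\gamma\sqrt\eps,\qquad\delta_k:=\frac\gamma n\sqrt{\frac\eps{Lh_k}}\quad(1\le k\le L).
\]
Since $h_L\ge\eps/12$, all $\delta_k\le1/2$. A \emph{tent} on an interval is the function that vanishes outside its interior, takes a given height at its midpoint and is linear on both halves.

For $\sigma\in\{0,1\}$ we define a law $P^\sigma$ of continuous paths in $\R^{1+2L}$. The first coordinate is a constant random sign with mean $\sigma\delta_0$. Each level $k\ge1$ uses two further coordinates. Write $h=h_k$ and divide $[0,1]$ into blocks $[c,c+2h]$. Each block carries two signs $\xi,\zeta$ with mean zero and $\E\,\xi\zeta=\sigma\delta_k$. The pairs of all blocks and levels, and the constant sign, are independent. On a block, the two coordinates are $\xi\phi$ and $\zeta\psi$. Here $\phi$ and $\psi$ are the tents of height $\sqrt h/6$ on $[c,c+h+h^2]$ and $[c+h,c+2h]$.

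Inside a block, the state first reveals only $\xi$, while $\zeta$ has not yet appeared. It then reveals both signs. Finally it reveals only $\zeta$, which determines the rest of the block. Thus $P^\sigma$ is Markov. It satisfies \eqref{eq:reg}, because
\[
\|X_t-X_s\|^2\le\frac29\sum_k\min\Big\{h_k,\frac{(t-s)^2}{h_k}\Big\}\le t-s .
\]

Consider any coupling $(X,X')$ of $P^0$ and $P^1$. Let $a_0(t)$ be the indicator that the constant signs differ. For $k\ge1$, let $a_k(t):=\sqrt{h_k}$ if some tent of level $k$ is at least at half height at time $t$ and has opposite signs in $X$ and $X'$. Otherwise let $a_k(t):=0$. Since $\sqrt{h_k}$ decreases geometrically,
\[
\tn{X_t-X'_t}\ge\frac16\max_ka_k(t)\ge\frac1{24}\sum_ka_k(t).
\]
In each block the two sign pairs differ with probability at least $\delta_k/2$. In that case $a_k=\sqrt{h_k}$ on at least a quarter of the block. The constant signs differ with probability at least $\delta_0/2$. Consequently
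\begin{equation}\label{eq:w}
w:=W(P^0,P^1)\gtrsim\sum_{k=0}^L\sqrt{h_k}\,\delta_k
=\gamma\Big(\sqrt\eps+\frac{\sqrt{\eps L}}n\Big)\gtrsim\Phi_n(\eps).
\end{equation}

A block is informative about $\sigma$ only if both of its signs are observed. This requires an observation in the overlap of the tents, or two distinct observations with one under each tent. Its probability is at most $nh_k^2+\frac32n^2h_k^2\le3n^2h_k^2$. Such a block contributes at most $\delta_k^2$ to the Kullback--Leibler divergence of the record under $P^1$ from the record under $P^0$. Even if the constant sign is always revealed, this divergence is at most
\begin{equation}\label{eq:kl}
\delta_0^2+\sum_{k=1}^L\frac1{2h_k}\,3n^2h_k^2\,\delta_k^2=\tfrac52\gamma^2\eps .
\end{equation}

\emph{Many laws.} Let $p=\lfloor\log_2M\rfloor$, so that $\eps\le2p/N$. For $\sigma\in\{0,1\}^p$, draw a uniform label $i\in\{1,\dots,p\}$ and a path from $P^{\sigma_i}$. Append the $i$-th unit vector of $\R^p$ as constant coordinates. The resulting law $P^{(\sigma)}$ is Markov and satisfies \eqref{eq:reg}.

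Choose a $1$-Lipschitz $F$ with $P^1F-P^0F\ge w/2$. Since $\mathsf d\le1$, we may assume $|F|\le1/2$. Paths with different labels have distance one. Hence the functional equal to $(\sigma_i-\sigma'_i)F$ on label $i$ is $1$-Lipschitz, and
\[
W(P^{(\sigma)},P^{(\sigma')})\ge\frac w{2p}\,\#\{i:\sigma_i\ne\sigma'_i\}.
\]
Reveal the label and the constant sign of each path, which includes all information in $X_0$ and $X_1$. Suppose that $\sigma'$ arises from $\sigma$ by changing one entry from $1$ to $0$. By \eqref{eq:kl}, the datasets have divergence at most $\frac52\gamma^2\eps N/p\le5\gamma^2$, and thus total variation distance at most $1/2$. Replacing any estimator by a nearest $P^{(\hat\sigma)}$ at most doubles its error. By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, the expected Hamming error of $\hat\sigma$ is at least $p/4$ for some $\sigma$. The maximal risk is therefore at least $w/16$, which proves (ii).

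For the lower bound in (iii), use the same construction with $\delta_k=0$ for $k\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(i) The deterministic paths $0$ and $\sin(\pi nt)/(4\sqrt n)$ satisfy \eqref{eq:reg} and agree on the grid. Their distance is $1/(2\pi\sqrt n)$.

(ii) Choose an integer $k\ge2$ with $1/(2k-2)\le a$. Divide $[0,1]$ into $m$ blocks, each consisting of $k$ intervals of length $h=1/(km)$. Put a signed tent of height $\sqrt h/6$ on every interval. Under $P$ the signs are independent and uniform. Under $P'$ they are conditioned to have product one in each block. Both laws satisfy \eqref{eq:reg}.

In any coupling, each block contains a differing sign with probability at least $1/2$. Hence $W(P,P')\ge\sqrt h/(12k)$. Any $k-1$ signs of a block are independent and uniform under both laws. The datasets can thus be coupled to agree unless some record meets all $k$ intervals of some block. This event has probability at most $Nm(nh)^k$, which is at most $1/2$ for a suitable integer $m\le C(n,k)N^{1/(k-1)}$. The maximal risk is then at least $W(P,P')/4\ge c(n,a)N^{-a}$.
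\end{proof}

\section{Proof of Theorem~\ref{thm:sampler}}\label{app:sampler}

\emph{Step 1: Midpoint errors.} For $I=[s,u]$ with midpoint $t$, let $b_{s,u}$ be the conditional law of $X_t$ given $(X_s,X_u)$. Put
\[
e(I):=\E\,H^2\big(b_{s,u}(X_s,X_u;\cdot),\hat b_{s,u}(X_s,X_u;\cdot)\big)
=H^2(P_{s,t,u},P_{s,u}\otimes\hat b_{s,u}).
\]
Replacing the factors of $P_{s,t,u}$ one at a time, from last to first, gives
\[
H(P_{s,t,u},J_{s,u})\le\sqrt{e_s}+\sqrt{e_{s,t}}+\sqrt{e_{t,u}} .
\]
The same bound holds for the outer marginals. By the triangle inequality,
\begin{equation}\label{eq:eI}
e(I)\lesssim e_s+e_{s,t}+e_{t,u}+\tilde e_{s,u}.
\end{equation}
Here $e_t=0$ for $t\notin[0,1]$, and $e_{s,t}=e_t$ if $s$ or $t$ lies outside $[0,1]$.

\emph{Step 2: Coupling.} Fix $U,V$. Generate the grid values of $X$ with the kernels $b$, and those of $Y$ with $\hat b$. In a window where both endpoint values agree, use a maximal coupling of the midpoints. In the other windows draw them independently. Each window uses fresh randomness. By the Markov property, the grid values of $X$ have their $P$-law, so they can be completed to a path $X\sim P$.

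Fix $v\in[0,1]$ and $k<L$. Let $\xi=(\xi_0,\dots,\xi_k)$ and $\hat\xi$ be the values of $X$ and $Y$ at the midpoints of $I_0(v),\dots,I_k(v)$. Denote their laws by $\mu$ and $\hat\mu$. The endpoints of each of these windows are earlier midpoints in the list or the points $U,U+V$. Hence $\xi$ and $\hat\xi$ are generated successively by the kernels $b$ and $\hat b$. Replacing these from last to first shows that
\[
H(\mu,\hat\mu)\le S_k:=\sum_{i\le k}\sqrt{e(I_i(v))}.
\]
The increment $\Delta_k:=X_{a(I_{k+1}(v))}-X_{a(I_k(v))}$ is a function of $\xi$, and $\E\tn{\Delta_k}^2\lesssim2^{-k}$ by \eqref{eq:anchor}. Let $T(\xi):=\Delta_k\mathbf 1\{\tn{\Delta_k}\le\tau_k\}$ and $f:=\tn T$. The $k$-th summand of $\hat X_v$ is $T(\hat\xi)$. Since $0\le f\le\tau_k$,
\[
\|f\|_{L^2(\mu)}\lesssim2^{-k/2},\qquad
\|f\|_{L^2(\hat\mu)}\le\|f\|_{L^2(\mu)}+\tau_kS_k .
\]

Let $E_i$ be the event that $\xi$ and $\hat\xi$ first differ at index $i$. Let $\nu$ be the sub-probability law of their common entries before $i$, on the event that these agree. It is dominated by the corresponding marginals of both $\mu$ and $\hat\mu$. Write $b,\hat b$ for densities of the kernels at step $i$ with respect to their sum. Given the joint past, $\hat\xi$ continues with its own kernels. Therefore
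\[
\E[f(\hat\xi)\mathbf 1_{E_i}]
=\int\!\!\int(\hat b-b)_+\;\hat\mu(f\mid\xi_0,\dots,\xi_i)\dd\nu
\le2\sqrt{e(I_i(v))}\,\|f\|_{L^2(\hat\mu)},
\]
where the inner integral is over $\xi_i$. The inequality uses $(\hat b-b)_+\le2\hat b^{1/2}|\hat b^{1/2}-b^{1/2}|$, Cauchy--Schwarz and Jensen's inequality. In the same way, $\E[f(\xi)\mathbf 1_{E_i}]\le2\sqrt{e(I_i(v))}\,\|f\|_{L^2(\mu)}$.

Sum over $i$ and use $\E\tn{\Delta_k-T(\xi)}\le\E\tn{\Delta_k}^2/\tau_k$. With $\theta:=\sqrt{\eps/L}$, so that $\tau_k=2^{-k}/\theta$, we obtain
\[
\E\tn{\Delta_k-T(\hat\xi)}\lesssim\frac{2^{-k}}{\tau_k}+2^{-k/2}S_k+\tau_kS_k^2
\lesssim\theta+\frac{2^{-k}S_k^2}\theta .
\]

\emph{Step 3: Summation.} We have $\sum_{k<L}\Delta_k=X_{a(I_L(v))}$. Moreover, Cauchy--Schwarz gives $S_k^2\lesssim\sum_{i\le k}2^{(k-i)/2}e(I_i(v))$. By \eqref{eq:anchor} and the subadditivity of $\tn\cdot$,
\[
\E\big[\tn{X_v-\hat X_v}\mid U,V\big]\lesssim2^{-L/2}+L\theta+\frac1\theta\sum_{i<L}2^{-i}e(I_i(v)).
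\]
Level $i$ has $2^i$ windows, each of length at most $2^{2-i}$ and contained in $(-1,4)$. Extend $\tilde e$ by zero outside this range. By \eqref{eq:eI} and \eqref{eq:average},
\[
\sum_{i<L}2^{-i}\,\E\int_0^1e(I_i(v))\dd v
\lesssim\sum_{i\ge0}\Big(2^{-i}\int e_t\dd t+\iint_{A_i\cup A_{i+1}}(e_{s,t}+\tilde e_{s,t})\Big)\lesssim\mathcal E .
\]
Hence $W(P,\hat P)\lesssim\sqrt\eps+L\theta+\eps/\theta\lesssim\sqrt{\eps L}$, as claimed.

\emph{Step 4: Optimality.} Take $P^0$ and $P^1$ from Appendix~\ref{app:minimax} with $n=1$. Let $(\hat\mu,\hat K,\hat b)$ be exact for $P^0$, so that $\mathcal E=0$ if $P=P^0$. If $P=P^1$, then $\tilde e=0$, $e_t\le\KL(P^1_t,P^0_t)$ and $e_{s,t}\le\KL(P^1_{s,t},P^0_{s,t})$. For a block of level $k$, the times $t$ revealing both signs have measure $h_k^2$. The pairs $s<t$ doing so have measure at most $3h_k^2$. As in \eqref{eq:kl}, this gives $\mathcal E\le5\gamma^2\eps\le\eps$. A procedure based on these inputs returns the same law in both cases. By \eqref{eq:w}, its error in one of them is at least $w/2\gtrsim\sqrt{\eps\log(6/\eps)}$. \qed

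\end{document}
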